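# ESTIMATING COUNTERFACTUAL DISTANCES FOR ANY FIXED REGISTER AUTOMATON IN LOGARITHMIC TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Register automata over the ordered rationals have been proposed as formally explainable classifiers for time series, because their counterfactual explanations can be computed in polynomial time. The degree of the polynomial grows with the number of registers. We show that this growth disappears once an additive error is allowed.

Fix a register automaton, deterministic or not, and $\varepsilon>0$. Given random access to a sequence of length $n$, our randomized algorithm estimates its distance to the language of the automaton within $\varepsilon n$, in time $O(\log n)$. This holds for Hamming distance, and for edit distance and Dynamic Time Warping with discrete letter costs (or with cost $|a-b|$ on inputs from $[0,1]$). A sequence in the language whose distance is within $\varepsilon n$ of optimal can be produced in time $O(n\log n)$. The hidden constants depend on the automaton and on $\varepsilon$, and are large.

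The logarithmic bound is optimal already for one register. Under the randomized Exponential Time Hypothesis, error $n^{1-\delta}$ for Hamming or edit distance cannot be achieved in time $n^{o(k)}$ for $k$ registers. Our theorem also shows that every property of numerical sequences defined by a register automaton is tolerantly testable with $O(\log n)$ queries.

## 1 INTRODUCTION

Formal Explainability in AI (FXAI) measures the interpretability of a model by the complexity of its explanation queries (e.g. see Barceló et al. (2020); Marques-Silva (2022)). A *counterfactual* query asks how much an input must be changed before the model changes its decision. For finite automata and edit distance, an algorithm goes back to Wagner (1974).

The paper *Complexity of Formal Explainability for Sequential Models* (henceforth CFE) studies this query for sequences of numbers. It finds the query intractable for RNN and Transformers. It then proposes deterministic register automata as an interpretable alternative, which can express trends in time series. Hong et al. (2025) combine this approach with automata learning to verify robustness.

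Both works solve a shortest-path problem in a graph that records the contents of all $k$ registers. On an input of length $n$, this gives time $n^{O(k)}$. Each additional register therefore raises the degree of the polynomial, although time series are typically long. Can expressive automata be explained on long inputs at all?

We answer this question positively when an error of $\varepsilon n$ is acceptable. For every fixed register automaton and $\varepsilon>0$, the distance to its language can be estimated within $\varepsilon n$ in randomized time $O(\log n)$. A counterfactual of this quality can be written down in time $O(n\log n)$ (Theorem 1). The automaton affects only the constant factors. We also show that the logarithm is necessary, and that, conditionally, a polynomially smaller error brings the number of registers back into the exponent (Propositions 1 and 2).

The result is also a general theorem in property testing, where one distinguishes inputs that have a property from inputs far from it. Regular languages are testable with a constant number of queries (Alon et al., 2001). For numerical sequences, the known results concern particular properties:

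- Sortedness takes $\Theta(\log n)$ queries (Ergün et al., 2000; Fischer, 2004).
- So does avoiding a fixed monotone pattern (Ben-Eliezer et al., 2019). For other patterns, see Newman et al. (2019) and the recent preprint arXiv:2612.22431.

Estimating the distance, or *tolerant* testing (Parnas et al., 2006), is harder. The closest earlier result is due to Saks & Seshadhri (2017), who estimate the distance to sortedness within $\varepsilon n$ in time $(1/\varepsilon)^{O(1/\varepsilon)}(\log n)^{O(1)}$. Sortedness is a single one-register language. Our theorem covers all register automata, including those for regular languages and monotone patterns, with the optimal dependence on $n$.

From Saks and Seshadhri we take the overall strategy. One splits the input at positions around which violations are sparse, and uses dynamic programming where no such position is found. Two obstacles arise in our setting.

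First, an automaton can guess values, reset some registers depending on others, and hold a value for arbitrarily long. We prove a structure theorem: the only lasting constraints on a run come from a few monotone quantities, which we call *ratchets*.

Second, with a constant number of samples per split, errors could accumulate over $\log n$ scales. We therefore solve the resulting blocks independently, with no consistency constraint between them. Their solutions are afterwards made consistent by automorphisms of $(\mathbb Q,<)$, at a total cost independent of the number of scales.

**Organization:** Section 2 fixes notation. Section 3 defines the problem and states the lower bounds. Section 4 gives the algorithm and its analysis. We conclude in Section 5. All deferred proofs are in the appendix.

## 2 PRELIMINARIES

**Distances:** The Hamming distance $d_H(v,u)$ counts the positions at which two sequences of equal length differ. The edit distance $d_E$ counts insertions, deletions and substitutions. The Dynamic Time Warping distance $d_{\rm DTW}(v,u)$ of nonempty sequences is the minimum of $\sum c(v_i,u_j)$ over paths from $(1,1)$ to $(|v|,|u|)$ with steps $(1,0),(0,1),(1,1)$. Until Section 4.5, $c(a,b)$ is $0$ if $a=b$ and $1$ otherwise. We put $d(v,L)=\inf_{u\in L}d(v,u)$, treating undefined distances as $\infty$.

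**Register automata:** A $k$-register automaton ($k$-RA) $\mathcal A$ has finitely many states, of which one is initial and some are final. It also has a finite set $P_0\subseteq\mathbb Q$ of constants containing $0$. A *configuration* consists of a state and $k$ rationals, initially all $0$. Each transition is guarded by a Boolean combination of comparisons among the old register values, the new register values, the current letter and the constants. We write $x\xrightarrow{u}y$ if reading $u$ can lead from $x$ to $y$.

This model includes the interval automata and register automata of CFE. It is *deterministic* (a $k$-DRA) if every configuration has at most one successor for each letter. DRA are complemented by adding a sink and swapping final and non-final states.

**Automorphisms:** For finite $P\subseteq\mathbb Q$, let $G_P$ be the group of increasing bijections of $\mathbb Q$ that fix $P$ pointwise. Two tuples lie in the same $G_P$-orbit iff they have the same order type over $P$. Hence tuples of a given length form finitely many orbits, and an invariant relation or function is a finite table (see Bojańczyk (2019)). The transitions of $\mathcal A$ are $G_{P_0}$-invariant.

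The *cells* of $P$ are the maximal open intervals avoiding $P$. The *sites* of $P$ are its cells and its points. For a cell $Z$, we write $Z_{\ge z}=Z\cap[z,\infty)$, and similarly $Z_{\le z}$.

**Model of computation:** The algorithm knows $n$. Reading an entry, drawing a random index, and each comparison or arithmetic operation cost one step. "Constant" and "bounded" mean independent of the input sequence and its length.

## 3 APPROXIMATE COUNTERFACTUAL EXPLANATIONS

**Counterfactual distance:** For a DRA with language $L$, the *counterfactual distance* of $v$ is $\max\{d(v,L),d(v,\overline L)\}$. One of the two terms is zero, so this is the distance to the opposite class. An *$\varepsilon$-optimal counterfactual* is a sequence in the opposite class whose distance from $v$ exceeds this by at most $\varepsilon|v|$.

**Example 1.** CFE describes a DRA for *uptrends*, i.e. price series with rising peaks and rising troughs. For a rejected series, the counterfactual Hamming distance says whether the verdict rests on $1\%$ of the prices or on $30\%$ of them. A counterfactual shows which prices to change.

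**Negative results:** The following two bounds delimit what can be hoped for. Both are proved in Appendix A.

**Proposition 1.** *There are a $1$-DRA and $\varepsilon>0$ such that, for each of the three distances, estimating the counterfactual distance within $\varepsilon n$ with probability $2/3$ requires reading $\Omega(\log n)$ entries.*

**Proposition 2.** *Assume the randomized Exponential Time Hypothesis (ETH), and fix $\delta>0$. For Hamming or edit distance, no algorithm estimates the counterfactual distance for $k$-DRA $\mathcal A$ within $n^{1-\delta}$ in time $f(\mathcal A)\,n^{o(k)}$, for any computable $f$.*

## 4 COUNTERFACTUAL QUERIES IN LOGARITHMIC TIME

**Theorem 1.** *Fix a register automaton $\mathcal A$, a number $\varepsilon>0$, and $d\in\{d_H,d_E,d_{\rm DTW}\}$ with discrete letter costs. There are randomized algorithms that, given $v\in\mathbb Q^n$, detect whether $d(v,L(\mathcal A))=\infty$ and otherwise, with probability at least $2/3$:*

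1. *estimate $d(v,L(\mathcal A))$ within $\varepsilon n$, in time $O(\log n)$;*
2. *output $u\in L(\mathcal A)$ with $d(v,u)\le d(v,L(\mathcal A))+\varepsilon n$, in time $O(n\log n)$.*

Applying the theorem to a DRA and its complement estimates the counterfactual distance in time $O(\log n)$. It also gives an $\varepsilon$-optimal counterfactual in time $O(n\log n)$.

**Example 2.** A nondeterministic $k$-RA recognizes the sequences that are unions of $k$ non-decreasing subsequences. The edit distance to this language is $n$ minus the length of the longest such subsequence of $v$. For every fixed $k$, this length can therefore be estimated within $\varepsilon n$ in time $O(\log n)$.

### 4.1 FROM AUTOMATA TO CHAINS

A *chain system* consists of the following objects, all invariant under some $G_{P_0}$:

- a set $X\subseteq S\times\mathbb Q^\kappa$, where $S$ is finite;
- a transitive relation $\prec$ on $X$, not necessarily irreflexive;
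- a *reward* $r:X\times\mathbb Q^W\to[0,1]$.

We write $\operatorname{val}(x)$ for the set of rationals in $x$, and call them its *values*. The input is a sequence of *windows* $w_1,\dots,w_N\in\mathbb Q^W$.

A *chain* on an interval $I\subseteq[1,N]$ assigns elements $x_j$ to some of the positions $j\in I$, so that $x_i\prec x_j$ whenever $i<j$. Its *score* is $\sum_j r(x_j,w_j)$. Let $V(I,Y)$ be the best score of a chain on $I$ with elements in $Y\subseteq X$, and let $V=V([1,N],X)$.

**Theorem 2.** *Fix a chain system and $\varepsilon>0$. With probability at least $2/3$, one can estimate $V$ within $\varepsilon N$ in time $O(\log N)$, and find a chain of score at least $V-\varepsilon N$ in time $O(N\log N)$.*

*Proof of Theorem 1 from Theorem 2.* We define the cost $\gamma(x,a,y)$ of moving from $x$ to $y$ on input letter $a$.

- For $d_H$ and $d_E$, it is the minimum of $d(a,u)$ over words $u$ with $x\xrightarrow{u}y$.
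- For DTW, configurations also remember the last letter read. A move from $(x,b)$ to $(y,b')$ uses a nonempty word $u$ ending in $b'$ such that either $x\xrightarrow{u}y$, or $u=bu'$ and $x\xrightarrow{u'}y$. Initially only the first option is available. The cost is the minimum of $\sum_j c(a,u_j)$.

Cutting an alignment at the letters of $v$ shows that $d(v,L(\mathcal A))$ is the minimum of $\sum_i\gamma(x_{i-1},v_i,x_i)$, with $x_0$ initial and $x_n$ final.

The function $\gamma$ is invariant, so its finite values are at most some $\Gamma\ge1$. The relation $R=\{(x,y):\gamma(x,a,y)<\infty\}$ does not depend on $a$. The invariant binary relations form a finite semigroup, so $R^p=R^{2p}$ for some $p\ge1$. Take a large multiple $W$ of $p$ and write
$$v=g_0w_1g_1\cdots w_Ng_Nh,\qquad |g_j|=p,\quad |w_j|=W,\quad |h|<W+p .$$
Inputs of bounded length are solved by enumerating order types, so assume $N$ is large.

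Let $X$ consist of the pairs $(x,y)$ such that $x_0\,R^p\,x\,R^p\,y$ and $R^{p+|h|}$ relates $y$ to a final configuration. There are finitely many possibilities for $X$, and $X$ is empty iff the distance is infinite. Put $(x,y)\prec(x',y')$ iff $y\,R^p\,x'$. This relation is transitive. Let $\gamma(x,w,y)$ be the least cost of $W$ moves from $x$ to $y$ on $w$, and put
$$r((x,y),w)=1-\gamma(x,w,y)/(\Gamma W).$$

An optimal sequence of moves gives a chain that uses all windows. Conversely, the gaps between the windows of a chain have lengths that are positive multiples of $p$. They can thus be filled at cost at most $\Gamma$ per letter, and so can the two ends. Hence
$$0\le d(v,L(\mathcal A))-\Gamma W(N-V)\le\Gamma(n-NW)\le\Gamma(pn/W+W+2p).$$
Choose $W\ge 4\Gamma p/\varepsilon$ and apply Theorem 2 with accuracy $\varepsilon/(4\Gamma)$. A chain is turned into a word in time $O(n)$, since each move is found from a bounded order type. $\square$

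### 4.2 THE STRUCTURE OF CHAINS

**Contexts:** Fix a finite set $P\supseteq P_0$. Write $x\rightsquigarrow y$ if $x\prec gy$ for some $g\in G_P$. This relation is transitive and depends only on the orbits of $x$ and $y$. A *context* over the constants $P$ is a class of mutually reachable elements, among those with $x\rightsquigarrow x$.

A context $Y$ is $G_P$-invariant. It is also *convex*: if $x\prec y\prec x'$ and $x,x'\in Y$, then $y\in Y$. As there are finitely many orbits, every chain splits into boundedly many runs, each of which is a single element or lies in one context.

A *subcontext* of $Y$ is a context $Y'\subseteq Y$ over some $P'\supseteq P$. It lies *between* $x$ and $y$ if $x\prec y'\prec y$ for all $y'\in Y'$.

**Ratchets:** A *ratchet* of $Y$ is a map $f:Y\to\mathbb Q$ such that $f(x)\in\operatorname{val}(x)$, $f(gx)=gf(x)$ for all $g\in G_P$, and $f$ is monotone along $\prec$. It is *rising* if $x\prec y$ implies $f(x)\le f(y)$, and *falling* if $x\prec y$ implies $f(x)\ge f(y)$.

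By mutual reachability and invariance, the image of a ratchet is exactly one site of $P$. We call this site *occupied*, and give it a weight:

- $2$ for a cell whose ratchets are only rising or only falling;
- $3$ for a cell with ratchets of both kinds;
- $4$ for a point.

The *rank* $\rho(Y)\le4\kappa$ is the total weight. A context is *pure* if no cell has weight $3$. Its occupied cells are then called rising or falling. Throughout, we write definitions and arguments for rising cells. For a falling cell, reverse the order inside that cell.

**Example 3.** Let $\prec$ be the lexicographic order on $\mathbb Q^2$, with no constants. Then $\mathbb Q^2$ is a context of rank $2$. The first coordinate is a ratchet. The second is not, since it can be reset whenever the first increases. In the subcontext $\{(p,b):b>p\}$ over $\{p\}$, both coordinates are ratchets and the rank is $6$.

**Lemma 1.** *Let $Y'$ be a subcontext of $Y$. Then $\rho(Y')\ge\rho(Y)$. The inequality is strict if $Y$ is not pure and $Y'$ lies between two elements of $Y$.*

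*If $Y$ is pure and the ranks are equal, then $Y'$ is pure. In that case each occupied cell $Z$ of $Y$ contains exactly one occupied site of $Y'$, which is a cell $Z'$ of the same direction, and $Y'$ has no other occupied cells.*

When $Y$ is pure and the ranks are equal, we call $Y'$ *calm*. In a pure context, write $x\ll y$ if, in every occupied cell, all values of $x$ are smaller than all values of $y$. The next lemma is the structure theorem: values outside the occupied cells can be changed at will.

**Lemma 2.** *In a pure context, $x\ll y$ implies $x\prec y$.*

An element of a calm subcontext $Y'$ is *narrow* if, for every occupied cell $Z$ of $Y$, all its values in $Z$ lie in $Z'$.

**Lemma 3.** *For every $y$ in a calm subcontext $Y'$, there is a narrow $u\in Y'$ with $u\prec y$.*

**Plans:** Let $K$ be a large constant, and let $Y$ be a context or $X$ itself. A *plan* for $(J,Y)$ consists of:

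- disjoint intervals $J_1<\dots<J_q$ in $J$, called *pieces*, each of length at most $|J|/K$;
- subcontexts $Y_1,\dots,Y_q$ such that, for some $y_0,\dots,y_q\in Y$, each $Y_b$ lies between $y_{b-1}$ and $y_b$.

Chains for the pieces can be concatenated, so $\sum_bV(J_b,Y_b)\le V(J,Y)$.

A piece is calm if its context is. We then write $Z_b$ for its occupied cell inside $Z$. A ratchet in $Z$ takes every value of $Z_b$ on $Y_b$. Hence **the cells $Z_b$ of the calm pieces are disjoint and increase with $b$.**

**Lemma 4.** *There are a constant $n_0=n_0(|P|,K)\ge K$ and a constant-time randomized procedure with the following property. Given $(J,Y)$ with $|J|>n_0$, it lists plans whose contexts have boundedly many constants, and*
$$\mathbb E\max_{\text{listed plans}}\sum_bV(J_b,Y_b)\ \ge\ V(J,Y)-8|J|/K .$$

Lemmas 1–3 are proved in Appendix B, and Lemma 4 in Appendix C.

### 4.3 THE ALGORITHM

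Using plans at every scale would multiply the running time by a constant $\Theta(\log N)$ times. We will use them only a constant number of times, and pass through the other scales by cutting the input into independent blocks.

The constants are $\mu,t,\theta,K$, chosen in this order. Here $\mu$ and $\theta$ are small, $t$ is large, and $K\ge16/(\theta\mu)$. Put $\sigma=24\mu$ and $T=\lceil2\log_2\log_2N\rceil$. We may assume that $N$ exceeds any given constant. For a set $D$ of positions and $B\subseteq\mathbb Q$, let $\nu_D(B)$ be the fraction of the $W|D|$ entries of its windows that lie in $B$.

A *task* is a pair $(I,Y)$ of an interval and a context. If $Y$ is not pure, then $I$ is its only block and no cell is active. Otherwise, we cut $I$ into blocks as follows.

**Active cells:** Using a constant-size sample, declare some occupied cells *active*. With probability at least $1-\theta$ the choice is *correct*, meaning that active cells have $\nu_I(Z)\ge\sigma$ and inactive cells have $\nu_I(Z)\le2\sigma$.

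**Flaws:** Number the positions of $I$ from $1$. For $0\le s\le\log_2|I|$, the *dyadic intervals* of level $s$ are $(\lfloor i|I|/2^s\rfloor,\lfloor(i+1)|I|/2^s\rfloor]$. We write $A^{+i}$ and $A^{-i}$ for the $i$th neighbours of $A$ on its level, when they exist.

A pair $(A,A^{+1})$ is a *flaw* if, for some active $Z$, one of the following holds:

- (a) $\nu_A(Z)<6\mu$ or $\nu_{A^{+1}}(Z)<6\mu$;
- (b) $\nu_A(Z_{\ge z})\ge\mu$ and $\nu_{A^{+1}}(Z_{\le z})\ge\mu$ for some $z\in Z$.

A *weak flaw* is defined in the same way, with $12\mu$ in (a) and $\mu/2$ in (b). A position is *near* the pair if it lies in $A^{-8}\cup\dots\cup A^{+8}$.

**Testing a position:** To test a position $m$ in an interval $J$, we examine the pairs $(A,A^{+1})$ that lie inside $J$, have $m$ near them, and satisfy $|A|\ge\theta|J|$. There are boundedly many. By the Dvoretzky–Kiefer–Wolfowitz inequality, a constant-size sample estimates all frequencies in (a) and (b) within $\mu/8$, with probability at least $1-\theta$. We reject $m$ if the estimates show (a) with threshold $9\mu$, or (b) with threshold $3\mu/4$.

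Thus, with probability at least $1-\theta$, the test rejects if some examined pair is a flaw, and accepts if none is a weak flaw.

**Cutting:** Start with the *node* $I$. A node of length at most $n_0$ becomes a *short block*. In a longer node $J$, test independent uniform positions from its middle third until one of two things happens.

- Acceptances outnumber rejections. Cut $J$ just after the last tested position, and continue with the two resulting nodes.
- Rejections lead by $T$. Then $J$ becomes a *long block*.

Each child of a node has between $1/4$ and $3/4$ of its length.

**The relaxed value:** Define $U_0(I,Y)=|I|$ and
$$U_{s+1}(I,Y)=\mathbb E\Big[\sum_{J\text{ short}}V(J,Y)+\sum_{J\text{ long}}\ \max_{\text{plans listed for }(J,Y)}\ \sum_bU_s(J_b,Y_b)\Big].\tag{1}$$
The expectation is over the cutting and the lists of Lemma 4. Different blocks are optimized independently, so their chains need not fit together. The algorithm estimates $U_t$ by sampling.

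### 4.4 ANALYSIS

We need three lemmas, proved in Appendices D–F. The first shows that each round makes progress. Let $\varphi(x)=x+\min(x,\sigma)$ and
$$\Phi(I,Y)=|I|\Big(1+3(4\kappa-\rho(Y))+\sum_{Z\text{ occupied cell}}\varphi(\nu_I(Z))\Big).$$
The sum over $Z$ is at most $2$, so $\Phi(I,Y)\le(12\kappa+3)|I|$.

**Lemma 5.** *There is an absolute constant $c_0>0$ such that, however a plan is chosen in each long block,*
$$\mathbb E\Big[\Phi(I,Y)-\sum_{\text{all pieces}}\Phi(J_b,Y_b)\Big]\ge c_0\mu|I| .$$

The second lemma separates the data on the two sides of every cut, at all scales at once.

**Lemma 6.** *Let $Y$ be pure. The cutting determines a set $\Omega\subseteq I$ with $\mathbb E|\Omega|=O(\theta)|I|$. For each active $Z$, it also determines thresholds $z_m\in Z$, strictly increasing in the cut $m$, such that for all $\ell\ge1$:*

- *at most $12\mu W\ell$ windows of $I$ in $(m-\ell,m]\setminus\Omega$ have an entry in $Z_{\ge z_m}$;*
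- *at most $12\mu W\ell$ windows of $I$ in $(m,m+\ell]\setminus\Omega$ have an entry in $Z_{\le z_m}$.*

When the choice of active cells is incorrect, we replace $\Omega$ by $I$. This preserves the bound on $\mathbb E|\Omega|$. The third lemma joins the blocks.

**Lemma 7.** *Let $Y$ be pure, and fix a plan in each long block. For each occupied cell $Z$ there is a set $S_Z$ of "spoiled" windows, each having an entry in $Z$, with the following properties.*

1. *Any chains for the pieces and short blocks can be combined into a chain in $Y$ on $I$, changing rewards only at spoiled windows.*
2. *Call a calm piece "cleared for $Z$" if $S_Z$ contains all its windows with an entry in $Z_b$. Let $C_Z$ be the set of positions that lie in such a piece or in no calm piece. Then*
$$|S_Z\setminus\Omega|\le48\mu W\,(|C_Z|+|I|/K).$$

*Proof of Theorem 2.* We first show that, with an absolute implied constant,
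$$V(I,Y)-\frac{8t}{K}|I|\ \le\ U_t(I,Y)\ \le\ V(I,Y)+O\Big(\kappa^3\mu W+\frac{\kappa}{\mu t}+t\theta\Big)|I| .\tag{2}$$

*Lower bound.* Every partition of $I$ satisfies $V(I,Y)\le\sum_JV(J,Y)$. The bound follows from Lemma 4 by induction.

*Upper bound.* Unfold (1) to depth $t$, choosing a maximizing plan in each long block. This gives a random tree of tasks. Let $L_s$ be the expected total length of its tasks at depth $s$. Then $U_t$ equals $L_t$ plus the expected total value of the short blocks.

The sequence $L_s$ is non-increasing, and Lemma 5 gives $c_0\mu\sum_{s<t}L_s\le(12\kappa+3)|I|$. Hence $L_t=O(\kappa/(\mu t))|I|$.

Take optimal chains in the short blocks and empty chains at depth $t$. Combine them bottom-up, using Lemma 7 in pure tasks and concatenation in the others. This loses at most $1$ for each window that is spoiled in some task. It remains to count these windows.

Call an occupied cell of a task *live* if it contains an entry of one of the task's windows that no proper ancestor spoils. Only live cells spoil new windows. A task *charges* a position if that position lies in $C_Z$ for some live $Z$. By Lemma 7, a task on $I'$ spoils at most
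$$|\Omega|+48\kappa\mu W\big(\#\text{charged positions}+|I'|/K\big)$$
new windows.

Follow the tasks that contain a given position, and consider the pair (rank, minus the number of live cells) in lexicographic order.

- On entering a piece that is not calm, the rank increases by Lemma 1.
- On entering a calm piece, the rank is unchanged. The cell $Z_b$ can be live only if $Z$ was live and the piece is not cleared for $Z$.

The pair therefore never decreases. It increases after each charge, unless the position enters no further task. So each position is charged at most $(4\kappa+1)(\kappa+1)$ times, **independently of $t$**. Taking $\kappa\mu W\le1$, the expected number of spoiled windows is $O(\kappa^3\mu W+t\theta)|I|$. This proves (2).

Choosing $\mu,t,\theta,K$ in order makes both errors in (2) an arbitrarily small fraction of $|I|$.

*Estimation.* We estimate $U_s(I,Y)/|I|$ to any constant accuracy and confidence, by induction on $s$. Pick a uniform position $j\in I$, and run the cutting only on the nodes containing $j$. This yields a block $J$. The term of $J$ in (1), divided by $|J|$, lies in $[0,1]$ and has expectation $U_s(I,Y)/|I|$.

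For a short block, we compute this term by enumerating order types. For a long block, we approximate it by boundedly many recursive calls. Averaging a constant number of trials suffices. The recursion has constant depth and branching, so we only need to bound the cost of finding $J$.

The descent visits $O(\log N)$ nodes. Let $q$ be the probability that a test at a given node accepts. The tests form a random walk, stopped at $+1$ or $-T$.

- If $q\ge0.51$, the expected number of tests is at most $50$.
- If $q<0.51$, it is $O(T^2)$. By the gambler's ruin formula, the descent then ends at this node with probability $\Omega((49/51)^T)=\Omega((\log N)^{-1/2})$. So $O(\sqrt{\log N})$ such nodes are visited in expectation.

The expected time is thus $O(\log N)$.

To estimate $V$, apply Lemma 4 to $([1,N],X)$ and estimate each $V(J_b,Y_b)$ through $U_t$. The best listed plan never has value above $V$, so Markov's inequality bounds its deficit. Stopping after a large constant times $\log N$ steps gives a worst-case time bound.

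*Construction.* Start from the plan with the best estimate, and generate the entire tree of tasks. In each long block, choose the plan with the best estimate. This loses an arbitrarily small fraction of the block's length in expectation. The bounds on $L_t$ and on spoiled windows hold for any choice of plans. The resulting chain therefore has expected score at least $V-\varepsilon N/10$, and Markov's inequality applies again.

At each of the $t$ depths there are $O(N)$ nodes and blocks, each costing $O(\log N)$ in expectation. The thresholds of Appendix E can be computed in time $O(N\log N)$ by merge-sorting the dyadic intervals. The maps of Appendix F can be applied in linear time. $\square$

### 4.5 EXTENSIONS

The reduction in Section 4.1 uses only two facts about $\gamma$: it is invariant, and its finiteness does not depend on the input letter. Theorem 1 therefore holds for every finite, nonnegative letter cost that is invariant over finitely many constants.

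CFE also uses the cost $c(a,b)=|a-b|$. For unbounded inputs, one unread entry can then change the distance arbitrarily. For bounded inputs we obtain the following (see Appendix G).

**Proposition 3.** *For inputs in $[0,1]^n$, Theorem 1 also holds for DTW with letter cost $|a-b|$, and for edit distance with substitution cost $|a-b|$.*

## 5 CONCLUSIONS, LIMITATIONS, AND FUTURE WORK

**Summary and Discussion:** Up to an error of $\varepsilon n$, the distance to the language of any fixed register automaton can be estimated in time $O(\log n)$. This is the order of time already needed to test sortedness. Counterfactuals of the same quality can be generated in near-linear time, whatever the number of registers.

The result has two limitations. First, the constants are far too large for practical use. Second, the guarantee is informative only when the counterfactual distance is a noticeable fraction of $n$. It can quantify why a series is not an uptrend, but it does not resolve the few edits needed to destroy one. Proposition 2 shows that, under randomized ETH, the error cannot be made polynomially smaller at comparable cost.

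**Future work:** Can the dependence on $1/\varepsilon$ be made polynomial for every fixed automaton? Which register automata need only a constant number of queries? Does a similar theorem hold when guards can use some arithmetic, so that the automorphisms of $(\mathbb Q,<)$ are no longer available?

## REFERENCES

N. Alon, M. Krivelevich, I. Newman, and M. Szegedy. Regular languages are testable with a constant number of queries. *SIAM J. Comput.*, 2001.

P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. *NeurIPS*, 2020.

O. Ben-Eliezer, S. Letzter, and E. Waingarten. Optimal adaptive detection of monotone patterns. arXiv:1911.01169, 2019.

M. Bojańczyk. *Slightly Infinite Sets*. 2019.

CFE. *Complexity of formal explainability for sequential models*. Manuscript.

J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 2006.

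F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, and M. Viswanathan. Spot-checkers. *J. Comput. Syst. Sci.*, 2000.

E. Fischer. On the strength of comparisons in property testing. *Inf. Comput.*, 2004.

C.-D. Hong, H. Jiang, A. W. Lin, O. Markgraf, J. Parsert, and T. Tan. Synthesis and verification of register automata over data sequences. arXiv:2511.19100, 2025.

J. Marques-Silva. Logic-based explainability in machine learning. *Reasoning Web*, 2022.

I. Newman, Y. Rabinovich, D. Rajendraprasad, and C. Sohler. Testing for forbidden order patterns in an array. *Random Struct. Algorithms*, 2019.

M. Parnas, D. Ron, and R. Rubinfeld. Tolerant property testing and distance approximation. *J. Comput. Syst. Sci.*, 2006.

*Polylogarithmic query complexity for testing pattern freeness*. arXiv:2612.22431, 2026.

M. Saks and C. Seshadhri. Estimating the longest increasing sequence in polylogarithmic time. *SIAM J. Comput.*, 2017.

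R. A. Wagner. Order-$n$ correction for regular languages. *Commun. ACM*, 1974.

## APPENDIX

## A PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* Fischer (2004), building on Ergün et al. (2000), proves the following for some $\varepsilon_0>0$. Distinguishing non-decreasing integer sequences from those at Hamming distance at least $\varepsilon_0n$ from non-decreasing requires $\Omega(\log n)$ queries, even adaptively and with two-sided error.

A $1$-DRA recognizes the non-decreasing sequences. Under all three measures, the distance to this language is $n$ minus the length of a longest non-decreasing subsequence. Indeed, the positions matched at no cost form such a subsequence, and all other positions can be overwritten. Members of the language have counterfactual distance at most $1$ when $n\ge2$. For large $n$, an estimate within $\varepsilon_0n/3$ therefore distinguishes the two cases. $\square$

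*Proof of Proposition 2.* Under ETH, $\ell$-Clique on graphs with $h$ vertices has no algorithm with running time $f(\ell)h^{o(\ell)}$ (Chen et al., 2006). The same reduction gives the randomized version.

Take a graph with vertices $1,\dots,h$. Let $e=a_1b_1a_2b_2\cdots$ list its edges in both orientations. Choose distinct negative constants $\#_{ij}$ for $1\le i<j\le\ell$. Let $B$ be the concatenation of the words $\#_{ij}\,e\,0$, and let $v=0^\ell B^M$.

An $(\ell+1)$-DRA, depending only on $\ell$, stores the first $\ell$ letters in $r_1,\dots,r_\ell$. It rejects iff the remainder has a factor $\#_{ij}a_1b_1\cdots a_sb_s0$ in which all $a_q,b_q$ are positive and no pair $(a_q,b_q)$ equals $(r_i,r_j)$. In particular, it rejects $v$.

If the graph has an $\ell$-clique, then $\ell$ substitutions make $v$ accepted. Suppose it has none. Fewer than $M-\ell$ edits leave an intact copy of $B$ after the first $\ell$ letters, so the result is still rejected. The distance is thus either at most $\ell$ or at least $M-\ell$.

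For a suitable $M=|B|^{O(1/\delta)}$, this gap exceeds $2n^{1-\delta}$, while $n=h^{O(1/\delta)}$. The supposed algorithm would then decide $\ell$-Clique in time $f'(\ell)h^{o(\ell)}$. $\square$

## B PROOFS OF LEMMAS 1–3

*Proof of Lemma 1.* Ratchets of $Y$ restrict to ratchets of $Y'$. An occupied point therefore keeps weight $4$, and the sites inside a cell of weight $2$ have total weight at least $2$.

A cell of weight $3$ has a rising ratchet $f$ and a falling ratchet $f'$. Their restrictions occupy a common cell, a common point, or two sites. These contribute at least $3$, $4$ and $4$, respectively. This proves the inequality. It also gives the stated description of equality for pure $Y$.

Suppose now that $Y$ has a cell of weight $3$, that the ranks are equal, and that $Y'$ lies between $x,y\in Y$. Then $f$ and $f'$ both map $Y'$ onto one cell. Monotonicity gives $f(x)<f'(x)$ and $f(y)>f'(y)$. Choose $g\in G_P$ with $y\prec gx$. Then
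$$gf(x)\ge f(y)>f'(y)\ge gf'(x),$$
a contradiction. $\square$

*Proof of Lemma 2.* We proceed in three steps.

*Step 1. If a cell $Z$ has no falling ratchet, $x\in Y$, and $a\in\operatorname{val}(x)\cap Z$, then some $g\in G_P$ satisfies $x\prec gx$ and $ga>a$.*

Suppose not. For $y\in Y$, put
$$f(y)=\inf\{ga: g\in G_P,\ gx\prec y\}.$$
The set is nonempty by mutual reachability. Fix $g'$ with $y\prec g'x$. If $gx\prec y$, then $x\prec g^{-1}g'x$, and our assumption gives $g'a\le ga$. So $f(y)$ is a real number lying between two points of $Z$.

Extend automorphisms to $\mathbb R$. Then $f$ commutes with $G_P$, so $f(y)$ is fixed by $G_{P\cup\operatorname{val}(y)}$. This forces $f(y)\in\operatorname{val}(y)$. Finally, if $y\prec y'$, the set defining $f(y)$ is contained in the set defining $f(y')$. Thus $f$ is a falling ratchet in $Z$, a contradiction.

*Step 2. Give every cell a direction, where "up" is allowed if it has no falling ratchet and "down" is allowed if it has no rising ratchet. If, in every cell, all values of $y$ lie beyond all values of $x$ in that direction, then $x\prec y$.*

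It suffices to find one $y'$ in the orbit of $y$ that lies beyond $x$ in this sense and satisfies $x\prec y'$. The pairs $(x,y)$ and $(x,y')$ then have the same order type over $P$.

In each cell $Z$, fix a target $\tau_Z$ beyond the values of $x$. Start with any $y'$ in the orbit of $y$ with $x\prec y'$, and treat the cells one at a time.

Suppose the current cell $Z$ has direction up, and let $a$ be the largest value of $y'$ in $Z_{\le\tau_Z}$. Step 1 gives $g$ with $y'\prec gy'$ and $ga>a$. We also have $y'\prec hgy'$ for every $h\in G_{P\cup\operatorname{val}(y')}$. Since $y'$ has no value in $(a,\tau_Z]$, we can choose $h$ with $hga>\tau_Z$.

In each finished cell, all values of $y'$ lie beyond the target. There, the same $h$ can put all values of $gy'$ beyond the target too. Replace $y'$ by $hgy'$. This increases the number of values beyond $\tau_Z$ and keeps the finished cells finished. The process therefore ends with the required element.

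*Step 3.* Let $x\ll y$. Choose $u\in Y$ whose values lie strictly between those of $x$ and $y$ in each occupied cell, and above both in each unoccupied cell. Apply Step 2 with the unoccupied cells directed up to get $x\prec u$. Apply it with them directed down to get $u\prec y$. $\square$

*Proof of Lemma 3.* Let $P'$ be the constants of $Y'$. It suffices to find one narrow element. Indeed, $G_{P'}$ preserves narrowness, and by Lemma 2 in $Y'$ some image of that element precedes $y$.

Call $p\in P'\cap Z$ *bad* for $x\in Y'$ if $x$ has a value $a\in Z$ with $\sup Z'\le p\le a$ or $a\le p\le\inf Z'$. An element with no bad points, for any occupied $Z$, is narrow. Choose $x$ with the fewest bad points, and suppose it has one.

By symmetry, let $p$ be the largest bad point at or above $\sup Z'$. Let $C$ be the cell of $P'$ just above $p$. All values of $x$ in $Z_{\ge p}$ lie in $\{p\}\cup C$. By Lemma 1, neither $p$ nor $C$ is occupied in $Y'$.

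Some element of $Y'$ avoids the value $p$, since otherwise the constant map $p$ would be a ratchet. Choose $G_{P'}$-images $y^-,y^+$ of that element such that $y^-\ll x\ll y^+$ in $Y'$, and such that their values in $C$ lie above those of $x$. Lemma 2 gives $y^-\prec x\prec y^+$.

There is an open interval in $Z$ that contains $p$ and the values of $x$ in $C$, but no other point of $P'$ and no value of $y^\pm$. An automorphism $g$ supported in this interval moves all values of $x$ in it below $p$. Since $g\in G_P$ fixes $y^\pm$, we have $y^-\prec gx\prec y^+$. By convexity, $gx\in Y'$. The point $p$ is no longer bad and no point has become bad, which contradicts the choice of $x$. $\square$

## C PROOF OF LEMMA 4

We first ignore the bound on the lengths of pieces.

**Claim.** *For every chain in $Y$ on $J$, there is a plan with boundedly many pieces and constants such that all but $|J|/K+O(1)$ elements $x_j$ satisfy $j\in J_b$ and $x_j\in Y_b$ for some $b$. Its separating elements $y_b$ can be taken from the chain.*

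*Proof.* We use downward induction on the rank, for all $P$ and $K$ at once. The case $Y=X$ is treated last, as if it had rank $-1$.

Divide $J$ into $4K$ nearly equal segments. Call a segment *loose* if some calm subcontext lies between its first and last chain elements. Discard the first and the last loose segment, if there are any. This loses at most $|J|/(2K)+2$ elements.

*The stretch between two discarded segments becomes a single piece.* Let $Y^-$ and $Y^+$ be their calm subcontexts. Choose narrow elements $u_1\ll u_2$ in $Y^-$ and $u_3\ll u_4$ in $Y^+$. In each occupied cell $Z$, choose a point $p_Z^-$ between the values of $u_1$ and $u_2$, and a point $p_Z^+$ between those of $u_3$ and $u_4$. Add these points to $P$ to obtain $P''$.

Consider the elements of $Y$ whose values in each $Z$ lie in $(p_Z^-,p_Z^+)$. By Lemma 2, they are mutually reachable over $P''$. They therefore lie in one subcontext $Y''$, which contains $u_2$ and $u_3$. By convexity, $Y''$ contains all chain elements of the stretch.

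Every $y\in Y''$ satisfies $gu_2\prec y$ for some $g\in G_{P''}$. Since $u_1\ll gu_2$, we get $u_1\prec y$, and symmetrically $y\prec u_4$. Hence $Y''$ lies between the outermost chain elements of the two discarded segments.

*The remaining segments are not loose.* In each of them, add the values of its first and last chain elements to $P$. The other elements split into boundedly many runs. Discard the two end elements and the runs consisting of a single element.

Every other run lies in a subcontext. That subcontext lies between the two end elements, because the new automorphism group fixes them. It is not calm, so it has larger rank by Lemma 1. Apply the induction hypothesis to each run with parameter $2K$. This loses at most $|J|/(2K)+O(1)$ further elements. Concatenating all the plans proves the claim. $\square$

Now take an optimal chain. Divide $J$ into $2K$ nearly equal parts and apply the claim to each. For some constant $H\ge2$, we obtain a plan with at most $H$ pieces and at most $H$ constants in total, which loses at most $|J|/K+H$. Put $n_0=KH$. For $|J|>n_0$, the pieces have length at most $|J|/K$ and the loss is at most $2|J|/K$.

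The procedure works as follows.

1. Divide $J$ into $KH$ nearly equal grid intervals.
2. Sample $s=KWH$ entries uniformly from its windows.
3. Form a net from $P$, the sample, and $H$ further points in each cell that they determine.
4. List all plans with at most $H$ pieces, each a union of grid intervals, and at most $H$ constants, all from the net.

Whether given contexts are separated as required depends only on the order type of their constants. The procedure therefore takes constant time.

Shrinking our pieces to the grid loses at most $4|J|/K$. Next, move our constants into the net. This can be done by an automorphism that fixes $P$ and the sample, and is supported in the cells that contain our constants. It changes rewards only at windows with an entry in one of these cells.

Fix a constant $p$, and draw one more random entry. If it falls in the cell containing $p$, then it is strictly closest to $p$ among those of the $s+1$ entries that are $\ge p$, or among those that are $\le p$. By symmetry, this has probability at most $2/(s+1)$. The expected loss is therefore at most $2WH|J|/s=2|J|/K$. The three losses add up to $8|J|/K$. $\square$

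## D PROOF OF LEMMA 5

Partition $I$ into *parts*: the pieces, and the single positions lying in no piece. Suppose the choice of active cells is correct. Give each part $D$ the share
$$|D|\Big(1+3(4\kappa-\rho(Y))+\sum_{Z\text{ active}}(\nu_D(Z)+\sigma)+\sum_{Z\text{ inactive}}\varphi(\nu_D(Z))\Big).$$
Active cells have $\nu_I(Z)\ge\sigma$, and $\varphi$ is concave. Hence the shares sum to at most $\Phi(I,Y)$.

The *slack* of a piece is its share minus $\Phi(J_b,Y_b)$. The slack of a single position is its whole share. By Lemma 1, every part $D$ other than a calm piece has slack at least $|D|$. A calm piece has slack at least
$$|J_b|\sum_{Z\text{ active}}\Big(\nu_{J_b}(Z\setminus Z_b)+\max\{0,\sigma-\nu_{J_b}(Z)\}\Big).\tag{3}$$
This settles contexts that are not pure, and shows that a short block has slack at least its length. If the choice of active cells is incorrect, we treat all cells as inactive. The same computation then shows that the drop in $\Phi$ is nonnegative.

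**A weak flaw creates slack.** Let $(A,A^{+1})$ be a weak flaw inside a long block $J$, with $|A|\ge\theta|J|$. Both intervals have length at least $\theta|J|/2$. The parts contained in either one cover all but $2|J|/K$ of it.

In case (a), let $B$ be the interval with $\nu_B(Z)<\sigma/2$. By the second term of (3), the parts inside $B$ have slack at least $\sigma|B|/2-2|J|/K$.

In case (b), recall that the cells $Z_b$ are disjoint and increasing. Either all calm pieces inside $A$ have $Z_b$ below $z$, or all calm pieces inside $A^{+1}$ have $Z_b$ above $z$. Let $B$ be the corresponding interval. By the first term of (3), the parts inside $B$ have slack at least $\mu|B|/2-2|J|/K$.

Since $K\ge16/(\theta\mu)$, the slack is at least $\mu|B|/4$ in both cases.

**Most long blocks have many weak flaws.** Let $q$ be the acceptance probability of a test in $J$. Suppose $q<2/3$. As $\theta$ is small, at least a quarter of the positions in the middle third have a weak flaw among their examined pairs.

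The positions near a pair $(A,A^{+1})$ form an interval of length at most $34|A|$. By the Vitali covering lemma, $J$ contains disjoint examined weak flaws of total length $\Omega(|J|)$. Its slack is therefore $\Omega(\mu|J|)$.

A node with $q\ge2/3$ becomes a long block with probability at most $2^{-T}$. Such blocks have expected total length $O(2^{-T}\log N)|I|\le|I|/4$. The choice of active cells is incorrect with probability at most $\theta\le1/4$. In expectation, at least half of $I$ thus lies in blocks with slack $\Omega(\mu|J|)$. $\square$

## E PROOF OF LEMMA 6

**Cuts avoid flaws.** Consider a node $J$. Let $q_m$ be the probability that position $m$ passes the test, and let $q$ be the average of $q_m$ over the middle third. The random walk reaches $+1$ with probability at most $\min\{1,q/(1-q)\}\le2q$. Given that it does, the last tested position is distributed proportionally to $q_m$. Hence $J$ is cut at $m$ with probability at most $8q_m/|J|$.

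Fix a flaw $(A,A^{+1})$, and let $D$ be the interval of positions near it. Until a cut falls in $D$, this interval lies in a single node. The lengths of these nodes decrease geometrically.

- At such a node with $|J|>|A|/\theta$, the cut falls in $D$ with probability at most $8|D|/|J|$.
- At every other such node, the flaw is examined for each $m\in D$. So $q_m\le\theta$, and the probability is at most $8\theta|D|/|J|$.

Both geometric sums are $O(\theta)$. Thus some cut falls near the flaw with probability $O(\theta)$.

**The set $\Omega$.** Call a dyadic interval $A$ *tainted* if two adjacent intervals among $A^{-3},\dots,A^{+3}$ form a flaw. Call it *sound* if neither it nor any ancestor is tainted. Let $\Omega$ consist of:

- every maximal tainted interval $M$ with a cut in $M^{-5}\cup\dots\cup M^{+5}$;
- all positions within distance $6$ of a cut.

A cut of the first kind is near the flaw that taints $M$. Maximal tainted intervals are disjoint, and there are at most $4|I|/K$ cuts. Hence $\mathbb E|\Omega|=O(\theta)|I|$.

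**Sound intervals are ordered.** Fix an active cell $Z$. Let $\operatorname{top}(A)$ be the largest $z$ with $\nu_A(Z_{\ge z})\ge\mu$, and let $\operatorname{bot}(A)$ be the smallest $z$ with $\nu_A(Z_{\le z})\ge\mu$. If $(A,A^{+1})$ is not a flaw, then
$$\operatorname{bot}(A)\le\operatorname{top}(A)<\operatorname{bot}(A^{+1})\le\operatorname{top}(A^{+1}).\tag{4}$$

A dyadic interval $C$ has at least a third of the length of its parent. If $\nu_C(Z)\ge6\mu$, a median of its entries in $Z$ is therefore at least $\operatorname{bot}(C)$ and at most the top of its parent.

Let $A$ be untainted, with parent $\hat A$, and suppose $\hat A^{+1}$ exists. Then $A^{+2}$ is a child of $\hat A^{+1}$, so
$$\operatorname{top}(A^{+1})<\operatorname{bot}(A^{+2})\le\operatorname{top}(\hat A^{+1}).\tag{5}$$
Symmetrically, $\operatorname{bot}(\hat A^{-1})\le\operatorname{bot}(A^{-1})$.

Now let $A$ and $B$ be sound. Suppose that, on the coarser of their two levels, the interval containing $B$ lies at least three places to the right of the interval containing $A$. Pass to parents as long as the difference in places is at least six. We reach ancestors $A_*,B_*$ whose difference is three, four or five. Both are untainted, so no pair from $A_*^{+1}$ to $B_*^{-1}$ is a flaw. By (4) and (5),
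$$\operatorname{top}(A)\le\operatorname{top}(A_*^{+1})<\operatorname{bot}(B_*^{-1})\le\operatorname{bot}(B).\tag{6}$$

**Thresholds.** The *left intervals* of a cut $m$ are the intervals $C^{-3},C^{-4},C^{-5}$, for all dyadic $C$ containing $m$. Its *right intervals* are defined symmetrically. If $m\le m'$, then (6) applies to every sound left interval of $m$ and every sound right interval of $m'$.

Let $\alpha_m$ be the largest top of a sound left interval of a cut $\le m$, or $\inf Z$ if there is none. Let $\beta_m$ be the smallest bot of a sound right interval of a cut $\ge m$, or $\sup Z$ if there is none. Both sequences are non-decreasing, and $\alpha_m<\beta_m$. We can therefore choose strictly increasing thresholds $z_m\in(\alpha_m,\beta_m)$.

Consider a position $j<m$ outside $\Omega$. On the first level where $j$ and $m$ are at least three places apart, they are at most five apart. So $j$ lies in a left interval of $m$. That interval is sound, because unsound left intervals are contained in $\Omega$.

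If $(m-\ell,m]$ meets a left interval of level $s$, it contains two whole intervals of that level, and so $\ell\ge|I|/2^s$. The left intervals that it meets thus have total length at most $12\ell$. Each sound one, $A$, has fewer than $\mu W|A|$ entries in $Z_{\ge z_m}$. This gives the first bound, and the second is symmetric. $\square$

## F PROOF OF LEMMA 7

For active cells, use the thresholds of Lemma 6. For inactive cells, use arbitrary strictly increasing thresholds.

Consider a block $J$. If it is long, concatenate the chains of its pieces. Using Lemma 3, insert a narrow element $u_b\in Y_b$ before the chain of each calm piece. These *connectors* occupy no positions, and are deleted at the end.

Fix an occupied cell $Z$. Let $z^-<z^+$ be the thresholds at the two ends of $J$. At an end of $I$, omit the corresponding operation below. Choose two automorphisms supported in $Z$:

- $\pi^+$ moves all values of the chain in $Z_{\ge z^+}$ below $z^+$. It fixes all other values of the chain, and all entries of $J$ outside $Z_{\ge z^+}$.
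- $\pi^-$ symmetrically moves the values in $Z_{\le z^-}$ above $z^-$.

Only finitely many values are involved. We can thus take these maps piecewise linear with boundedly many pieces, and supported on opposite sides of a point of $(z^-,z^+)$. All the maps, for all $Z$, then commute.

Let $b^+$ be the last calm piece with $Z_b\subseteq(-\infty,z^+)$. Apply $\pi^+$ to everything after its connector, or to the whole chain if there is no such piece. Let $b^-$ be the first calm piece with $Z_b\subseteq(z^-,\infty)$. Apply $\pi^-$ to everything before its connector, or to the whole chain if there is no such piece.

Each map fixes the connector at which its application starts or ends, because that connector is narrow. By commutativity, this remains true after the other maps have been applied. The result is therefore still a chain in $Y$.

Its first element now has all its values in $Z$ above $z^-$, and its last element has all of them below $z^+$. This holds for every occupied $Z$. Since the thresholds increase, the last element of a block is $\ll$ the first element of any later block. By Lemma 2, the blocks concatenate to a chain.

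**Spoiled windows.** Let $D^+$ be the suffix of $J$ starting with piece $b^+$. Let $D^-$ be the prefix ending just before piece $b^-$. If the piece does not exist, take all of $J$.

For active $Z$, put into $S_Z$ the windows of $D^+$ with an entry in $Z_{\ge z^+}$, and the windows of $D^-$ with an entry in $Z_{\le z^-}$. For inactive $Z$, put into $S_Z$ all windows with an entry in $Z$.

Every map applied at an unspoiled position fixes its window. The reward there is unchanged by invariance, which proves item 1.

Item 2 is trivial if $\Omega=I$, so assume the choice of active cells is correct. For inactive $Z$, we have $C_Z=I$ and $|S_Z|\le2\sigma W|I|=48\mu W|I|$.

Let $Z$ be active. Every calm piece in $D^+$, except $b^+$ and the next calm piece, has $Z_b$ above $z^+$ and is therefore cleared. The same argument applies to $D^-$. Hence
$$|D^\pm|\le|C_Z\cap J|+2|J|/K .$$
Both intervals are adjacent to cuts, so Lemma 6 gives
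$$|S_Z\setminus\Omega|\le\sum_J12\mu W\,(|D^+|+|D^-|)\le48\mu W\,(|C_Z|+|I|/K).\qquad\square$$

## G PROOF OF PROPOSITION 3

Choose $\Lambda>1$ with all constants in $(-\Lambda,\Lambda)$. An automorphism fixing the constants and $[0,1]$ moves the letters of any accepted word into $(-\Lambda,\Lambda)$ without increasing its cost. We may therefore restrict $\mathcal A$ to such letters.

Add to the constants a grid of mesh $\delta$ on $[-\Lambda,\Lambda]$. Let $c_\delta(a,b)$ be the supremum of $|a'-b'|$ over the sites of $a$ and $b$, capped at $2\Lambda$. This cost is invariant, so Theorem 1 applies to it. On the relevant letters, $c\le c_\delta\le c+2\delta$.

It now suffices to find an alignment of cost at most $d(v,L(\mathcal A))+\varepsilon n$ with at most $Cn$ matched pairs, where $C$ does not depend on $\delta$. We can then take $\delta=\varepsilon/C$ and rescale $\varepsilon$. For edit distance, $C=1$ works.

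For DTW, take an alignment within $\varepsilon n/2$ of optimal. Its cost is at most $C_1n$ for a constant $C_1$, by comparison with any fixed nonempty accepted word. Split it into $n$ moves as in Section 4.1. The *deviation* of a letter $b$ in move $i$ is $|v_i-b|$.

For a threshold $\eta$, retain the first and last letter of each move, and all letters of deviation greater than $\eta$. There are at most $n(2+C_1/\eta)$ retained letters, and at most that many runs of other letters between them.

A run of maximum deviation $\lambda$ can be replaced by at most $p_0$ letters of deviation at most $\lambda$, where $p_0$ depends only on $\mathcal A$. To see this, add $v_i\pm\lambda$ and the values of the run's last configuration to the constants. Whenever two configurations of the run share an orbit, apply an automorphism to the suffix and skip the letters between them. The replacement increases the cost by at most $p_0\lambda$.

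Choose $\eta_1>\eta_2>\cdots$ with $p_0(2+C_1/\eta_j)\,\eta_{j+1}\le\varepsilon/4$. For some $j\le4p_0C_1/\varepsilon+1$, the letters with deviation in $(\eta_{j+1},\eta_j]$ have total cost at most $\varepsilon n/(4p_0)$. Take $\eta=\eta_j$.

The runs with $\lambda\le\eta_{j+1}$ add at most $\varepsilon n/4$ to the cost, and so do the other runs. The new alignment has $O(n/\eta_j)$ matched pairs, as required. $\square$
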